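# Can Humans Add Value When They Know How Their Input Is Used?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Hodson, Rambachan and Shang (2026) show that past choices can guarantee that a human adds value to an algorithm that outperforms them, provided the human keeps choosing as before. We determine what remains of this guarantee when the human instead best responds, with preferences given by their own threshold, to a designer who can commit to any case-by-case mechanism without payments. Under the threshold model, the sharp lower bound on the designer's payoff falls to the better of the algorithm alone and the human alone. For any data with full support, there is a consistent model in which the human predicts almost perfectly, yet a designer who knows the model gains almost nothing by combining the two. Under a fixed threshold, part of the guarantee can survive. We derive the sharp lower bound in closed form and show that, given the threshold, one of two mechanisms secures it: the algorithm triages cases to the human, or the human may refer cases to the algorithm.

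## 1 Introduction

A decision maker who performs worse than an algorithm may still know something it does not. Agarwal, Hodson, Rambachan and Shang (2026), henceforth AHRS, turn this observation into a guarantee. In their model, a choice compares a calibrated prediction with a threshold. The best rule based on the algorithm's prediction and the observed choice is identified, and its value is the sharp lower bound on the value of the decision maker's input. In New York pretrial release, such rules improve on the algorithm even though the algorithm beats nearly every judge.

Putting such a rule into practice changes what a choice does. A judge whose recommendation counts only for defendants of intermediate predicted risk should ask what they would want if the defendant were in that range. AHRS set this response aside and note, in their footnote 11, that it calls for mechanism design. One might hope that a well-designed mechanism preserves their guarantee, or at least a fixed share of it.

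In this paper, we find how far the guarantee extends. We keep the data and the identified set of AHRS, and we read the threshold as the decision maker's preference. The designer may commit to any procedure that handles cases one at a time and makes no payments. The designer also knows the true model and breaks the decision maker's ties. We compute the infimum of the designer's best payoff over the identified set.

Our first result is that, under the threshold model alone, no gain from combining human and algorithm is guaranteed (Proposition 3.1). The sharp lower bound is the larger of the payoffs from automating every case and from leaving every case to the decision maker. The usual comparison of realized choices with the algorithm's frontier therefore acquires an exact meaning. The data guarantee a gain over the algorithm, for some weight on the two errors, if and only if the decision maker wins that comparison. The same bound holds under monotone choice behavior if either of two observable inequalities holds, although it does not hold for all data (Proposition 3.2).

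Our second result is a closed form for the sharp lower bound under a fixed threshold (Proposition 4.1). Only two mechanisms are needed. Under *triage*, the algorithm decides some cases and passes the rest to the decision maker along with its prediction. Under *referral*, the decision maker, who does not see the prediction, either decides the case or hands it to the algorithm. For each threshold in the interior of the identified interval, the better of the two secures the bound under every consistent model with that threshold. We also construct consistent models under which no mechanism does appreciably better.

**Related Literature:** The closest work on incentives is Xu (2024), who studies whether to delegate to a misaligned agent with a known binary signal after a public algorithmic prediction. She shows that delegation helps when the agent's two posteriors straddle both parties' thresholds, and that a better informed agent can hurt the principal. We allow all case-by-case mechanisms, including those that conceal the prediction, and we restrict the agent's information only through observed choices. McLaughlin and Spiess (2023) study the design of recommendations when the human keeps the final decision. Triage follows Raghu et al. (2019).

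Peng, Garg and Kleinberg (2024) and de Oliveira, Ishii and Lin (2021) also find that, in binary problems, one cannot count on beating the best single source. Their sources are not strategic, and the obstacle is ignorance of the joint distribution. Our designer knows that distribution.

Several of our tools are standard. Menus come from the theory of delegation (Holmström, 1984), and Kattwinkel and Knoepfle (2023) study a principal who holds a private correlated signal. Conditioning on being pivotal is familiar from voting (Austen-Smith and Banks, 1996). Splitting a population until part of it is indifferent is the method of Kamenica and Gentzkow (2011). Bergemann, Brooks and Morris (2022) bound counterfactuals over latent information, and Brooks and Du (2021) pair a robust mechanism with a least favorable information structure.

## 2 A Behavioral Model of Strategic Input

### 2.1 Setting and Observable Data

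We adopt the setting of AHRS. The data are the joint distribution $P$ of a choice $C\in\{0,1\}$, an outcome $Y\in\{0,1\}$, and an algorithm's prediction $M$ in a finite set $\mathcal M$. Like them, we assume full support throughout:
$$p_{cy}(m):=P(C=c,M=m,Y=y)>0\quad\text{for all }c,y,m.$$
Write $p_c(m):=p_{c0}(m)+p_{c1}(m)$. The outcome rate is $\mu$ overall, $\mu_c$ given $C=c$, and $\mu_c(m)$ given $C=c$ and $M=m$. Write $\alpha_y(m):=P(C=1\mid M=m,Y=y)$, $x_+:=\max\{x,0\}$ and $x_-:=(-x)_+$.

A designer with weight $\lambda>1$ receives $E[D(1-\lambda Y)]$ from a final decision $D\in\{0,1\}$. The designer thus wishes to select individuals whose risk is below $1/\lambda$. Let
$$v_c(m):=p_c(m)\big(1-\lambda\mu_c(m)\big),\qquad v(m):=v_0(m)+v_1(m).$$
The payoffs from the algorithm alone, from the realized choices, and from the best rule based on both are
$$V_\lambda(M;P)=\sum_m v(m)_+,\qquad J_\lambda(P)=\sum_m v_1(m),\qquad V_\lambda((M,C);P)=\sum_{m,c}v_c(m)_+.$$

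### 2.2 The Identified Set

**Definition 1** (AHRS). A *threshold model* is a distribution $Q$ of $(M,Y,H,T,C)$, with prediction $H\in[0,1]$ and threshold $T\in(0,1]$, such that
$$C=\mathbf 1\{H\le T\},\qquad T\perp\!\!\!\perp(M,Y)\mid H,\qquad Q(Y=1\mid H)=H.$$

The identified set $\mathcal Q(P)$ contains the threshold models that reproduce $P$. Such a model has *monotone choice behavior* if $Q(C=1\mid H=h)$ is nonincreasing in $h$. It has a *fixed threshold* if $T$ is constant. These subsets are denoted $\mathcal Q^{\rm MC}(P)$ and $\mathcal Q^{\rm FT}(P)$. The latter is nonempty exactly when $\mu_1<\mu_0$, and its thresholds lie in $[\mu_1,\mu_0)$ (AHRS, Corollary 2.1).

Our benchmark is Proposition 5.1 of AHRS. Over each of these three sets, when nonempty, the infimum of the payoff to a designer who observes $(M,H)$ is $V_\lambda((M,C);P)$.

### 2.3 Mechanisms and the Implementable Value

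**Assumption 1** (Best Response). The decision maker knows $Q$, observes $(H,T)$ but not $M$, and maximizes $E_Q[D(T-Y)\mid H,T]$.

This is the expected utility reading of the threshold model (AHRS, Appendix B.1), and we maintain it throughout. A decision maker left in charge finds it optimal to set $D=C$.

A *rule* $d\in[0,1]^{\mathcal M}$ gives the probability of selection at each prediction of the algorithm. The constant rules are $\mathbf 0$ and $\mathbf 1$. The decision maker's payoff from $d$ is $\langle d,u\rangle$, where their *gain vector* is
$$u(m):=E_Q\big[(T-Y)\mathbf 1\{M=m\}\mid H,T\big].$$

**Definition 2.** A *mechanism* is a nonempty compact menu of rules. A *best response* measurably assigns to each $(H,T)$ a rule that maximizes $\langle d,u\rangle$ on the menu. The *implementable value* $W_\lambda(Q)$ is the supremum of the designer's payoff over mechanisms and best responses.

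Menus cover procedures that request reports, disclose some or all of $M$, or override at random. In any such procedure, each strategy of the decision maker induces a rule, and they pick the best one. Menus do not cover payments or constraints that link cases.

**Example: pretrial release.** A court follows the judge's recommendation when predicted risk is intermediate, releases when it is low, and detains when it is high. This is the menu $\{(1,1,0),(1,0,0)\}$. The judge's recommendation now depends only on the middle coordinate of $u$. ▲

We write $\underline W_\lambda(P)$, $\underline W^{\rm MC}_\lambda(P)$ and $\underline W^{\rm FT}_\lambda(P)$ for the infimum of $W_\lambda(Q)$ over the three identified sets.

## 3 The Value of Strategic Input

### 3.1 Bounding the Value under the Threshold Model

**Proposition 3.1.** *For every $P$ and every $\lambda>1$,*
$$\underline W_\lambda(P)=\max\{V_\lambda(M;P),\,J_\lambda(P)\}.$$
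*Moreover, for every $\varepsilon>0$, some $Q\in\mathcal Q(P)$ satisfies both $W_\lambda(Q)\le\underline W_\lambda(P)+\varepsilon$ and $E_Q[(1-\lambda H)_+]\ge1-\mu-\varepsilon$.*

The last inequality says that the decision maker's prediction, if it could be observed, would be worth almost as much as knowing the outcome. The loss therefore comes from incentives and not from a lack of skill.

To see why, note that $\langle\mathbf 1,u\rangle=T-H$. Past choices reveal only how the decision maker ranks $\mathbf 0$ and $\mathbf 1$. When $u$ is near zero, a small change in the composition of a group can point $u$ in any direction that respects this ranking. We direct the preferences attached to safe individuals against selecting them, and those attached to risky individuals toward it. The designer can then rely only on options that raise selection equally at all predictions. Such options amount to mixing the algorithm with the realized choices.

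Let $\tilde S_M(r)$ be the lowest selected-outcome rate $E[DY]$ among rules based on $M$ with selection rate $E[D]=r$.

**Corollary 3.1.** *We have $\underline W_\lambda(P)>V_\lambda(M;P)$ for some $\lambda>1$ if and only if*
$$P(C=1,Y=1)<\tilde S_M\big(P(C=1)\big).$$
*If this inequality fails, then for every $r\in(0,1)$ and $\varepsilon>0$ there is $Q\in\mathcal Q(P)$ under which every mechanism and best response with $E[D]=r$ has $E[DY]\ge\tilde S_M(r)-\varepsilon$.*

By the point estimates of AHRS, the inequality fails for at least 360 of their 362 New York judges (their Table 2). They report that eliciting choices lowers the release-misconduct rate by a median of 0.9 percentage points (their Table 4). Taking their estimates and maintained assumptions as given, the reduction that the threshold model guarantees for those 360 judges is zero once judges best respond.

### 3.2 Monotone Choice Behavior

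Call a model *regular* if $H$ takes finitely many values, all in $(0,1)$, and each has positive probability at every $m$. Say that the algorithm is *redundant* under a model if $Y\perp\!\!\!\perp M\mid H$.

**Proposition 3.2.**

i. *Suppose the algorithm is redundant under some regular model in $\mathcal Q^{\rm MC}(P)$. Then $\underline W^{\rm MC}_\lambda(P)=\max\{V_\lambda(M;P),J_\lambda(P)\}$ for every $\lambda>1$. Such a model exists if*
$$\max_m\alpha_1(m)<\min_m\alpha_0(m)\qquad\text{or}\qquad\max_m\mu_1(m)<\min_m\mu_0(m).$$

ii. *For every small $\varepsilon>0$ there are data with $\mu=1/2$ and $\mu_1<\mu_0$ such that $\underline W_2(P)=\varepsilon/2$ and $\underline W^{\rm MC}_2(P)\ge1/2-22\varepsilon$.*

The two inequalities in part (i) are strict versions of conditions in AHRS. Under the first, monotone choice behavior cannot exclude a nearly perfect predictor. Under the second, a fixed threshold cannot guarantee a gain from AI assistance. Part (ii) shows that some condition is needed, since monotone choice behavior can raise the bound from nearly zero to nearly the value of perfect prediction.

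## 4 The Value of Strategic Input under a Fixed Threshold

### 4.1 Triage and Referral

For $t\in(0,1)$, define the convex function
$$\varphi_t(x):=\begin{cases}1-\lambda x+(\lambda-1)\dfrac{(x-t)_+}{1-t},&t\ge1/\lambda,\\[6pt](1-x/t)_+,&t<1/\lambda.\end{cases}$$
It bounds from below the designer's payoff from delegating a group with outcome rate $x$ to a decision maker with threshold $t$, whatever they know about its members. Let
$$W^{\rm tri}(t):=\sum_m\max\Big\{0,\ v(m),\ \sum_cp_c(m)\varphi_t(\mu_c(m))\Big\}.$$
At each $m$, the *triage mechanism* selects no one, selects everyone, or lets the decision maker set $d(m)$ freely, according to which of the three terms is largest.

The *referral mechanism* is the menu $\{\mathbf 0,\mathbf 1,d^{\rm ref}\}$. If $t\ge1/\lambda$, we set $d^{\rm ref}(m)=\mathbf 1\{v_0(m)>0\}$. Otherwise we set $d^{\rm ref}(m)=\mathbf 1\{v_1(m)\ge0\}$. Thus the rule offered to a lenient judge is the best one for the defendants that judge used to detain, and symmetrically for a strict judge. Let
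$$W^{\rm ref}(t):=\begin{cases}\sum_m\big[v_1(m)+v_0(m)_+\big],&t\ge1/\lambda,\\[2pt]\sum_mv_1(m)_+,&t<1/\lambda.\end{cases}$$

**Lemma 1.** *Fix $\lambda>1$ and $t\in(0,1)$. Suppose $Q\in\mathcal Q(P)$ and $T$ lies weakly between $1/\lambda$ and $t$ almost surely. Triage yields at least $W^{\rm tri}(t)$ under every best response. Referral yields at least $W^{\rm ref}(t)$ under every best response that, like the threshold rule, does not pick $\mathbf 0$ when $H=T$.*

The lemma allows the threshold to vary across cases. It needs only the direction of the disagreement with the designer and a limit on its size.

### 4.2 Bounding the Value over All Mechanisms

Write $G(t):=\max\{W^{\rm tri}(t),W^{\rm ref}(t)\}$.

**Proposition 4.1.** *Fix $\lambda>1$ and suppose $\mu_1<\mu_0$.*

i. Known threshold. *For every $t\in(\mu_1,\mu_0)$, the infimum of $W_\lambda(Q)$ over the models in $\mathcal Q(P)$ with $T\equiv t$ is $G(t)$.*

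ii. Unknown threshold. *The sharp lower bound is*
$$\underline W^{\rm FT}_\lambda(P)=\min\{G(\mu_1),G(\mu_0)\}.$$
*If $1/\lambda\notin(\mu_1,\mu_0)$, a single triage or referral mechanism, depending only on $P$ and $\lambda$, secures this bound throughout $\mathcal Q^{\rm FT}(P)$ under the best responses of Lemma 1.*

By part (i) and Lemma 1, a designer who knows only the data and the threshold has the same guarantee as one who knows the entire model.

To see why two mechanisms suffice, consider a lenient judge, with $t>1/\lambda$. The least favorable models place as many defendants as possible at risk almost exactly $t$. The judge is nearly indifferent about them, but releasing them costs the designer. Those whom the judge used to release receive the most lenient treatment on the menu. Those whom the judge used to detain are protected only from the part of a rule that releases at every prediction. The proof separates out this uniform part, of size $\beta\in[0,1]$, and bounds the payoff by $\beta W^{\rm ref}(t)+(1-\beta)W^{\rm tri}(t)$.

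The triage bound improves on the algorithm at $m$ only if $\mu_0(m)$ and $\mu_1(m)$ straddle both $1/\lambda$ and $t$, which is the condition in Xu (2024). Here that condition is not sufficient, because the decision maker may know more than their choice reveals.

Table 1 shows that either mechanism can be strictly better, and that the whole gain can disappear even under a fixed threshold.

**Table 1: Sharp Lower Bounds in Three Examples**

| | A | B | C |
|---|---|---|---|
| $\mu_1(m)$ | .35, .30, .55 | .10, .30, .80 | .10, .40, .70 |
| $\mu_0(m)$ | .45, .70, .65 | .20, .70, .90 | .30, .60, .90 |
| Algorithm alone | 8 | 28 | 24 |
| Realized choices | 12 | 12 | 12 |
| Triage | 13 | 33 | 24 |
| Referral | 14 | 24 | 20 |
| Bound of AHRS | 16 | 36 | 28 |
| Strategic bound, fixed threshold | 14 | 33 | 24 |
| Strategic bound, threshold model | 12 | 28 | 24 |

*Notes.* There are three equally likely predictions, half of the individuals are selected at each, and $\lambda=2$. Payoffs are multiplied by 120. In every column $\mu_1=.4$ and $\mu_0=.6$, and each mechanism has the same value at these two thresholds.

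## 5 Conclusion

Evidence that a decision maker holds valuable private information does not establish that a designer can use it. With an unrestricted threshold, no case-by-case mechanism without payments is guaranteed to beat the better of human and algorithm. With a fixed threshold, the guarantee is exactly what triage or referral delivers. Restrictions on preferences leave the lower bound of AHRS unchanged, but they matter once the decision maker responds.

Two questions remain open. We have not characterized the bound under monotone choice behavior for all data. Nor have we found the best single mechanism when the fixed threshold is unknown and $1/\lambda\in(\mu_1,\mu_0)$.

Our assumptions also indicate where a designer might do better. The least favorable models involve many nearly indifferent decisions, so a fixed cost of departing from one's usual choice could raise the bounds. Linking cases can help as well, by the logic of Frankel (2014). A decision maker with a fixed threshold who sees $M$ and faces an exact selection quota minimizes $E[DY]$, so a suitable quota restores the guarantee of AHRS.

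## A Proofs of the Main Results

We use the minimax theorem in the following form (Sion, 1958). If $F(x;\theta)$ is continuous on a product of compact convex Euclidean sets, concave in $x$ and convex in $\theta$, then $\min_\theta\max_xF=\max_x\min_\theta F$. We write $e_m$ for the unit vector at $m$.

### A.1 Constructing Consistent Models

A *mass* is a nonzero vector $w\in[0,\infty)^{\mathcal M\times\{0,1\}}$, with total $|w|$ and outcome rate $h(w):=\sum_mw(m,1)/|w|$. Define the linear maps
$$u_t(w)(m):=t\,w(m,0)-(1-t)\,w(m,1),\qquad z(w)(m):=w(m,0)-(\lambda-1)\,w(m,1).$$
Applying a rule $d$ to $w$ pays the designer $\langle d,z(w)\rangle$. Also, $\langle\mathbf 1,u_t(w)\rangle=|w|(t-h(w))$.

Suppose the law of $(M,Y)$ is divided into finitely many masses with distinct outcome rates. Let $H$ be the outcome rate of an individual's piece, and draw $T$ from a finite distribution that depends only on the piece. This defines a threshold model. A *type* is a piece $w$ together with a threshold value $t$. Its gain vector is $u_t(w)/|w|$, and its mass is $w$ times the probability of $t$ on that piece.

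The first lemma shows that an indifferent group can be given any preferences that respect its choice.

**Lemma A1.** *Let finitely many strictly positive masses $w^k$, the populations, each be a finite sum of masses $w_g$, its groups. For each group, fix $t_g\in(0,1)$, a sign $\sigma_g\in\{-1,1\}$, and a direction $u_g\in\mathbb R^{\mathcal M}$ such that*
$$\sigma_g\langle\mathbf 1,u_g\rangle\ge0\qquad\text{and}\qquad u_{t_g}(w_g)\in\{0,u_g\}.$$
*For all small $\eta>0$, each $w^k$ can be divided into masses $w_g^\eta$, one for each of its groups, and a residual $\hat w_k^\eta$, such that:*

a. *$w_g^\eta\to w_g$ and $\hat w_k^\eta/\eta\to w^k$ as $\eta\to0$;*

b. *a positive multiple of $u_{t_g}(w_g^\eta)$ converges to $u_g$;*

c. *$\sigma_g\big(t_g-h(w_g^\eta)\big)>0$;*

d. *all pieces, across all populations, have distinct outcome rates.*

*Proof.* Define a strictly positive mass $f_g$ by
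$$f_g(m,0):=1-t_g+\frac{u_g(m)_+}{t_g},\qquad f_g(m,1):=t_g+\frac{u_g(m)_-}{1-t_g},$$
so that $u_{t_g}(f_g)=u_g$. Fix $m_0\in\mathcal M$. Let $i_g$ be the unit mass at $(m_0,0)$ if $\sigma_g=1$ and at $(m_0,1)$ otherwise, so that $\sigma_g\langle\mathbf 1,u_{t_g}(i_g)\rangle>0$. For $\xi_g\in(0,\eta)$, set
$$w_g^\eta:=(1-\eta)w_g+\eta^2(f_g+\xi_gi_g),\qquad\hat w_k^\eta:=\eta w^k-\eta^2\sum_{g\text{ in }k}(f_g+\xi_gi_g).$$
These pieces sum to $w^k$, are strictly positive for small $\eta$, and satisfy (a). Furthermore,
$$u_{t_g}(w_g^\eta)=\gamma\,u_g+\eta^2\xi_g\,u_{t_g}(i_g),\qquad\gamma\in\{\eta^2,\ 1-\eta+\eta^2\}.$$
Dividing by $\gamma$ gives (b), and summing the coordinates gives (c).

Raising $\xi_g$ moves $h(w_g^\eta)$ strictly in one direction, moves the rate of its population's residual strictly in the other, and leaves all other rates fixed. The difference between any two rates is therefore strictly monotone in some $\xi_g$. By Fubini's theorem it vanishes only on a null set of $(\xi_g)_g$. Avoiding these finitely many null sets gives (d). □

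**Lemma A2.** *Suppose the models $Q_\eta$ have types $j$ in a fixed finite set, and other types whose total mass tends to zero. Suppose the mass of type $j$ converges to $w_j$, and a positive multiple of its gain vector converges to $u_j$. Then there are rules $d_j$ with $\langle d_j-d_i,u_j\rangle\ge0$ for all $i,j$ and*
$$\limsup_{\eta\to0}W_\lambda(Q_\eta)\le\sum_j\langle d_j,z(w_j)\rangle.$$

*Proof.* Along a sequence attaining the limit superior, take mechanisms and best responses within $\eta$ of $W_\lambda(Q_\eta)$. Pass to a subsequence on which the rule picked by each type $j$ converges to some $d_j$. Type $j$ weakly prefers its rule to that of type $i$, and this inequality survives rescaling and limits. The contribution of the other types vanishes because payoffs are bounded. □

### A.2 Proofs for Section 3

A regular model in $\mathcal Q(P)$ with a redundant algorithm gives distinct values $h_k\in(0,1)$, choice probabilities $\rho_k\in[0,1]$, and probabilities $q_k(m)=Q(M=m,H=h_k)>0$ such that
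$$p_{cy}(m)=\sum_kq_k(m)\,\rho_k^c(1-\rho_k)^{1-c}\,h_k^y(1-h_k)^{1-y}.\tag{A1}$$
Conversely, any such numbers define such a model, with $T=1$ with probability $\rho_k$ and $T=h_k/2$ otherwise.

**Lemma A3.** *Given a representation (A1), there are $Q_\eta\in\mathcal Q(P)$ with*
$$\limsup_{\eta\to0}W_\lambda(Q_\eta)\le B:=\max\{V_\lambda(M;P),J_\lambda(P)\}.$$
*The law of $H$ under $Q_\eta$ converges to its law in the representation. If $\rho_k$ is nonincreasing in $h_k$, then $Q_\eta\in\mathcal Q^{\rm MC}(P)$ for small $\eta$.*

*Proof.* Let $x_k(m):=q_k(m)(1-\lambda h_k)$. Call $k$ *safe* if $\lambda h_k\le1$ and *risky* otherwise. By (A1), $\sum_kx_k(m)=v(m)$ and $\sum_{k,m}\rho_kx_k(m)=J_\lambda(P)$.

*Step 1: an auxiliary game.* For rules $L\le U$ and a probability vector $\omega$ on $\mathcal M$, write $\delta:=\langle\omega,U-L\rangle$ and
$$F(L,U;\omega):=\sum_{k\text{ safe}}\sum_mx_k(m)\big[L(m)+\rho_k\delta\big]+\sum_{k\text{ risky}}\sum_mx_k(m)\big[U(m)-(1-\rho_k)\delta\big].$$
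Given $(L,U)$, let $\omega$ be a point mass at a minimizer of $U-L$. Then $U(m)\ge L(m)+\delta$, and hence $L(m)\le1-\delta$, for every $m$. Since $x_k(m)<0$ for risky $k$,
$$F\le\sum_mv(m)L(m)+\delta J_\lambda(P)\le(1-\delta)V_\lambda(M;P)+\delta J_\lambda(P)\le B.$$
The function $F$ is affine in $(L,U)$ and in $\omega$. By the minimax theorem, a single $\omega$ satisfies $F(L,U;\omega)\le B$ for all rules $L\le U$. Fix this $\omega$.

*Step 2: the models.* Apply Lemma A1 to the populations $w^k(m,y):=q_k(m)h_k^y(1-h_k)^{1-y}$. For each $m$ and each $m'$ with $\omega(m')>0$, group $g=(k,m,m')$ is the fraction $\omega(m')$ of the part of $w^k$ at prediction $m$. Set $t_g=h_k$, so that $u_{t_g}(w_g)=0$. On each piece of population $k$, the threshold takes a high value with probability $\rho_k$ and a low value otherwise, as follows.

| Piece | $\sigma_g$ | $u_g$ | High value | Low value |
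|---|---|---|---|---|
| Group, $k$ safe | $+1$ | $e_{m'}-e_m$ | $h_k$ | $h_k/2$ |
| Group, $k$ risky | $-1$ | $e_m-e_{m'}$ | $1$ | $h_k$ |
| Residual | | | $1$ | $h_k/2$ |

All outcome rates in population $k$ converge to $h_k$. Together with Lemma A1(c), this shows that for small $\eta$ an individual is selected exactly when the threshold is high. Every piece of population $k$ is thus selected with probability $\rho_k$, so $Q_\eta\in\mathcal Q(P)$ by (A1). The claims about the law of $H$ and about monotone choice behavior follow because the $h_k$ are distinct.

*Step 3: the payoff.* Take the rules of Lemma A2 for the nonresidual types. Let $L$ and $U$ be their coordinatewise minimum and maximum. Consider group $(k,m,m')$, whose limiting mass lies entirely at $m$.

If $k$ is safe, the low type has limiting direction $-e_m$, so its rule has $d(m)=L(m)$. The high type has direction $e_{m'}-e_m$. Comparing its rule $d$ with a rule $\tilde d$ that has $\tilde d(m)=L(m)$ gives
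$$d(m)\le L(m)+d(m')-\tilde d(m')\le L(m)+(U-L)(m').$$

If $k$ is risky, the high type has direction $e_m$, so $d(m)=U(m)$. The low type has direction $e_m-e_{m'}$. Comparison with a rule attaining $U(m)$ gives $d(m)\ge U(m)-(U-L)(m')$.

In the designer's payoff, $d(m)$ has coefficient $\rho_k\omega(m')x_k(m)$ for the high type and $(1-\rho_k)\omega(m')x_k(m)$ for the low type. Summing bounds the payoff by $F(L,U;\omega)\le B$. □

**Proof of Proposition 3.1.** Under any consistent model, the menu containing only the best rule based on $M$ yields $V_\lambda(M;P)$. The menu $\{\mathbf 0,\mathbf 1\}$ yields $J_\lambda(P)$ under the best response $D=C$. Hence $\underline W_\lambda(P)\ge B$.

For the converse, take $\epsilon>0$ with $2\epsilon<\mu_c(m)<1-2\epsilon$ for all $c,m$, and use the pairs
$$(h_k,\rho_k)=(\epsilon,1),\ (1-\epsilon,1),\ (2\epsilon,0),\ (1-2\epsilon,0).$$
Each $\mu_1(m)$ is a strict convex combination of the first two values of $h_k$, and each $\mu_0(m)$ of the last two. So (A1) has a strictly positive solution, and Lemma A3 applies.

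Finally, $(1-\lambda H)_+\ge(1-H)(1-\lambda H)$ implies
$$E[(1-\lambda H)_+]\ge1-\mu-\lambda E[H(1-H)].$$
Under $Q_\eta$, the last expectation converges to a number at most $2\epsilon$. Take $\epsilon$ and then $\eta$ small. □

**Proof of Corollary 3.1.** The best rule based on $M$ at rate $r\in(0,1)$ selects predictions in increasing order of their outcome rates. Let $1/\lambda_r\in(0,1)$ be the outcome rate at the last prediction it uses. Then $V_{\lambda_r}(M;P)=r-\lambda_r\tilde S_M(r)$.

Write $\pi=P(C=1)$. If the stated inequality holds, then $J_{\lambda_\pi}(P)>V_{\lambda_\pi}(M;P)$. If it fails, then $J_\lambda(P)\le\pi-\lambda\tilde S_M(\pi)\le V_\lambda(M;P)$ for every $\lambda$. Proposition 3.1 gives the equivalence.

In the second case, Proposition 3.1 also gives a model with $W_{\lambda_r}(Q)\le r-\lambda_r\tilde S_M(r)+\lambda_r\varepsilon$. Since $E[D]-\lambda_rE[DY]\le W_{\lambda_r}(Q)$, the last claim follows. □

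**Proof of Proposition 3.2.**

*(i)* The first claim follows from Lemma A3 and $\underline W^{\rm MC}_\lambda(P)\ge\underline W_\lambda(P)$. It remains to find monotone representations (A1).

If $\max_m\mu_1(m)<t_1<t_0<\min_m\mu_0(m)$, use the pairs $(\epsilon,1),(t_1,1),(t_0,0),(1-\epsilon,0)$ with $\epsilon$ small. The weights are strictly positive, as in the proof of Proposition 3.1.

If $\max_m\alpha_1(m)<\zeta<\min_m\alpha_0(m)$, use $(\epsilon,1),(2\epsilon,\zeta),(1-2\epsilon,\zeta),(1-\epsilon,0)$. At $\epsilon=0$, equation (A1) at each $m$ reads
$$p_{10}=q_1+\zeta q_2,\quad p_{00}=(1-\zeta)q_2,\quad p_{11}=\zeta q_3,\quad p_{01}=(1-\zeta)q_3+q_4.$$
This system is nonsingular. Its solution is strictly positive because $\alpha_1(m)<\zeta<\alpha_0(m)$. By continuity, the same holds for small $\epsilon>0$.

*(ii)* Let $(M,Y)$ be uniform on $\{m_1,m_2\}\times\{0,1\}$. Put $Z=1-Y$ at $m_1$ and $Z=Y$ at $m_2$. Let $C$ differ from $Z$ with probability $\varepsilon$ at $m_1$ and $2\varepsilon$ at $m_2$, independently of $Y$. Then $P(C=1)=1/2$, $\mu_1=(1-\varepsilon)/2$ and $\mu_0=(1+\varepsilon)/2$. Moreover,
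$$V_2(M;P)=0,\qquad J_2(P)=\varepsilon/2,\qquad V_2((M,C);P)=(1-3\varepsilon)/2.$$
Proposition 3.1 gives $\underline W_2(P)=\varepsilon/2$.

Fix $Q\in\mathcal Q^{\rm MC}(P)$, and let $\rho:=Q(C=1\mid H)$ and $\hat C:=\mathbf 1\{\rho\ge1/2\}$. Since $C\perp\!\!\!\perp Z\mid H$,
$$Q(C\ne\hat C)=E[\min\{\rho,1-\rho\}]\le Q(C\ne Z)=3\varepsilon/2.$$
By monotonicity, there is $\tau\in[0,1]$ with $H\le\tau$ when $\hat C=1$ and $H\ge\tau$ otherwise. Using $E[H\mid C=c]=\mu_c$,
$$E|H-\tau|=E[(\tau-H)(2\hat C-1)]\le E[(\tau-H)(2C-1)]+3\varepsilon=7\varepsilon/2.$$
As $E[H]=1/2$, it follows that $E|H-1/2|\le7\varepsilon$.

Offer the menu $\{(1,0),(0,1)\}$. Let $\nu:=Q(C\ne Z\mid H,T)$ and
$$S:=\mathbf 1\{M=m_1\}-\mathbf 1\{M=m_2\}=(2Z-1)(1-2Y).$$
The decision maker's gain from the first rule over the second is
$$\Delta=E[(T-Y)S\mid H,T]=E[Z-\tfrac12\mid H,T]+(T-\tfrac12)E[S\mid H,T].$$
The first term equals $(2C-1)(\tfrac12-\nu)$, and $|E[S\mid H,T]|\le|1-2H|+2\nu$. Hence
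$$(2C-1)\Delta\ge\tfrac12-2\nu-|H-\tfrac12|.$$
By Markov's inequality, this is positive except with probability at most $2(3\varepsilon+7\varepsilon)=20\varepsilon$.

If the first rule were picked exactly when $C=1$, the designer would receive $(1-3\varepsilon)/2$. Switching rules changes the designer's payoff by at most one. Thus $W_2(Q)\ge1/2-22\varepsilon$. □

### A.3 Proofs for Section 4

**Reduction to $t\ge1/\lambda$.** Replace $Y,C,D,H,T,t$ by one minus themselves, marked with primes, and set $\lambda'=\lambda/(\lambda-1)$. Replacing each rule $d$ by $\mathbf 1-d$ then preserves the decision maker's rankings, and
$$E[D(1-\lambda Y)]=1-\lambda\mu+(\lambda-1)E[D'(1-\lambda'Y')].$$
If $t<1/\lambda$, then $t'>1/\lambda'$, and direct substitution gives
$$(\lambda-1)v'_c(m)=-v_{1-c}(m),\qquad1-\lambda x+(\lambda-1)\varphi'_{t'}(1-x)=\varphi_t(x).$$
The two mechanisms and their values therefore correspond under the relabeling.

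The only asymmetry is the tie $H=T$. It does not occur in the models constructed below, and it plays no role under triage. Under referral, the convention in Lemma 1 ensures that a decision maker with $C'=0$ does not pick the relabeled rule $\mathbf 1$, which is all that the proof uses. We may thus assume $t\ge1/\lambda$ in proving Lemma 1 and Proposition 4.1(i).

**Proof of Lemma 1.**

*Triage.* Let $R:=Q(Y=1\mid M,H,T)$. At a delegated prediction, any best response almost surely has $d(M)=1$ if $R<T$ and $d(M)=0$ if $R>T$. We claim that
$$d(M)(1-\lambda R)\ge\varphi_t(R).$$
If $R<1/\lambda$, both sides equal $1-\lambda R$. If $1/\lambda\le R\le t$, the right side is $1-\lambda R\le0$, and the claim follows from $d(M)\le1$. If $R>t$, the left side is zero, while $\varphi_t$ is affine on $[t,1]$ with $\varphi_t(t)\le0=\varphi_t(1)$.

Since $E[R\mid M=m,C=c]=\mu_c(m)$, Jensen's inequality shows that a delegated prediction contributes at least $\sum_cp_c(m)\varphi_t(\mu_c(m))$. The other predictions contribute $0$ or $v(m)$, as prescribed.

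*Referral.* Let $z(m):=E_Q[(1-\lambda Y)\mathbf 1\{M=m\}\mid H,T]$. Because $\lambda T\ge1$, we have $z\le\lambda u$ coordinatewise. If the chosen rule $d$ satisfies $d\le d^*$ for some $d^*$ on the menu, then
$$\langle d^*-d,z\rangle\le\lambda\langle d^*-d,u\rangle\le0,$$
so the designer does at least as well as under $d^*$.

When $C=1$, take $d^*=\mathbf 1$. When $C=0$, the decision maker does not pick $\mathbf 1$, because $\langle\mathbf 1,u\rangle=T-H<0$, so we may take $d^*=d^{\rm ref}$. The payoff is at least $\sum_mv_1(m)+\sum_mv_0(m)_+$. □

**Proof of Proposition 4.1.**

*(i)* Lemma 1 shows that the infimum is at least $G(t)$. We construct models that approach $G(t)$.

*Step 1: separating the indifferent individuals.* Let $w^c(m,y):=p_{cy}(m)$. At each $m$, remove from $w^c$ a *neutral part* with outcome rate $t$ and total mass
$$n_c(m):=\min\{p_{c1}(m)/t,\ p_{c0}(m)/(1-t)\}.$$
Call what is left $\bar w^c$. Neutral parts have $u_t=0$, so
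$$\langle\mathbf 1,u_t(\bar w^c)\rangle=P(C=c)(t-\mu_c).\tag{A2}$$
This is positive for $c=1$ and negative for $c=0$.

Selecting the neutral part at $m$ costs the designer $\kappa_c(m):=(\lambda t-1)n_c(m)\ge0$. Write $s_c:=z(\bar w^c)$. If $\mu_c(m)\le t$, then $\bar w^c$ contains only $Y=0$ at $m$. Otherwise it contains only $Y=1$ there, with mass $p_c(m)(\mu_c(m)-t)/(1-t)$. Hence $s_c(m)_-=(\lambda-1)p_c(m)(\mu_c(m)-t)_+/(1-t)$, and
$$s_c(m)-\kappa_c(m)=v_c(m),\qquad s_c(m)_+-\kappa_c(m)=p_c(m)\varphi_t(\mu_c(m)).\tag{A3}$$

*Step 2: an inequality.* For rules $a,b$, let $\beta:=\min_mb(m)$. Suppressing the argument $m$, we claim that
$$\sum_m\Big[s_1b+s_0a-\kappa_1\max\{a,b\}-\kappa_0\max\{a,b-\beta\}\Big]\le\beta W^{\rm ref}(t)+(1-\beta)W^{\rm tri}(t).\tag{A4}$$
Fix $m$, and set $x:=\max\{a,b\}-\beta$ and $x':=\max\{a,b-\beta\}-x$. There are three cases:

- If $a\ge b$, then $(x,x')=(a-\beta,\beta)$.
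- If $b-\beta\le a\le b$, then $(x,x')=(b-\beta,a-b+\beta)$.
- If $a\le b-\beta$, then $(x,x')=(b-\beta,0)$.

In each case $x\in[0,1-\beta]$, $x'\in[0,\beta]$, and both $b-\beta$ and $a-x'$ lie in $[0,x]$. The summand in (A4) equals
$$\beta(s_1-\kappa_1)+x'(s_0-\kappa_0)+\big[s_1(b-\beta)+s_0(a-x')-(\kappa_1+\kappa_0)x\big].$$
The bracket is at most $x\sum_c\big((s_c)_+-\kappa_c\big)$. By (A3), the summand is therefore at most
$$\beta\big[v_1(m)+v_0(m)_+\big]+(1-\beta)\Big(\sum_cp_c(m)\varphi_t(\mu_c(m))\Big)_+.$$
Summing over $m$ proves (A4).

*Step 3: an auxiliary game.* Put $\ell_{mm}:=a(m)$ and $\ell_{mm'}:=b(m)-b(m')$ for $m'\ne m$. Since $a(m)\ge0$, we have $\max_{m'}\ell_{mm'}=\max\{a(m),b(m)-\beta\}$. For a row-stochastic matrix $\theta$, define
$$F(a,b;\theta):=\sum_m\Big[s_1b+s_0a-\kappa_1\max\{a,b\}-\kappa_0\sum_{m'}\theta_{mm'}\ell_{mm'}\Big].$$
This function is continuous, concave in $(a,b)$, and affine in $\theta$. Its minimum over $\theta$ is the left side of (A4), which is at most $G(t)$. By the minimax theorem, a single $\theta$ satisfies $F(a,b;\theta)\le G(t)$ for all rules $a,b$. Fix this $\theta$.

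*Step 4: the models.* Apply Lemma A1 to the populations $w^1$ and $w^0$, with $t_g=t$ throughout. Use sign $+1$ in $w^1$ and $-1$ in $w^0$. The groups are as follows, omitting any of zero mass.

| Population | Group | Direction |
|---|---|---|
| $w^1$ | $\bar w^1$ | $u_t(\bar w^1)$ |
| $w^1$ | Neutral part at $m$ | $e_m$ |
| $w^0$ | $\bar w^0$, plus the share $\theta_{mm}$ of the neutral part at every $m$ | $u_t(\bar w^0)$ |
| $w^0$ | Share $\theta_{mm'}$ of the neutral part at $m$, for $m'\ne m$ | $e_m-e_{m'}$ |

The sign conditions hold by inspection and (A2). Set $T\equiv t$. The residuals have outcome rates converging to $\mu_1<t$ and $\mu_0>t$. Together with Lemma A1(c), this shows that for small $\eta$ every piece of $w^1$ has $H<t$ and every piece of $w^0$ has $H>t$. The resulting model $Q_\eta$ therefore reproduces $P$.

*Step 5: the payoff.* Take the rules of Lemma A2. Let $b$ be the rule of the group in the first row and $a$ that of the group in the third row. A group in the second row has $d(m)\ge\max\{a(m),b(m)\}$. A group in the fourth row has
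$$d(m)\ge d(m)-d(m')\ge b(m)-b(m').$$
Since $\kappa_c\ge0$, the limiting payoff is at most $F(a,b;\theta)\le G(t)$.

*(ii)* For each $x$, the value $\varphi_t(x)$ is continuous in $t$, nondecreasing for $t\le1/\lambda$, and nonincreasing for $t\ge1/\lambda$. The same holds for $W^{\rm tri}$, whose maximum is $W^{\rm tri}(1/\lambda)=V_\lambda((M,C);P)$. The function $W^{\rm ref}$ is constant on each side of $1/\lambda$ and never exceeds this maximum. Hence $G$ is continuous, nondecreasing up to $1/\lambda$, and nonincreasing thereafter.

Every consistent fixed threshold $t$ lies in $[\mu_1,\mu_0)$, so Lemma 1 gives
$$W_\lambda(Q)\ge G(t)\ge\min\{G(\mu_1),G(\mu_0)\}.$$
Part (i), with $t$ tending to the minimizing endpoint, shows that this bound is sharp.

If $1/\lambda\le\mu_1$, every consistent threshold lies between $1/\lambda$ and $\mu_0$. By Lemma 1, the better of the two mechanisms designed for $t=\mu_0$ secures $G(\mu_0)$, which is the bound. If $1/\lambda\ge\mu_0$, the same argument applies with $t=\mu_1$. □
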